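# The Cost of Learning the Regression Function in Wyner–Ziv Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder holds covariates $Y$ and receives a compressed description of responses $X=f(Y)+N$, where $f$ is unknown. Wei, Dupraz and Mary showed that learning $f$ costs no rate asymptotically, and left the finite block-length converse open. This article determines the cost when $N$ is Gaussian, $Y$ is uniform on the $d$-dimensional torus, and $f$ lies in a bounded Sobolev ball of smoothness $s$. Fix an expected distortion below the noise variance. Every code that meets it for all such $f$ must exceed the Wyner–Ziv rate by $(\Gamma-o(1))n^{-2s/(2s+d)}$. The constant $\Gamma$ is a water-filling capacity plus a multiple of Pinsker's constant. With shared randomness, the bound is attained by entropy-coded schemes for every $s$, and by fixed-length codes for $s<d/2$. In the latter range, the cost of learning dominates the usual $n^{-1/2}$ term, and an encoder that sees $Y$ pays a strictly smaller constant, which we also determine. The ratio of the two constants is unbounded at low rates.

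## I. Introduction

### A. Context and problem

In goal-oriented communications, one message may serve both to reconstruct data and to train a predictor. Wei, Dupraz and Mary [1] study this situation for the model $X=f(Y)+N$, with $N\sim\mathcal N(0,\sigma^2)$. The encoder sees $n$ responses, the decoder sees the covariates, and neither knows $f$. They show that the Wyner–Ziv rate
$$R_{WZ}(D)=\tfrac12\log(\sigma^2/D)$$
suffices for distortion $D$ and for a generalization error tending to $\sigma^2$. They also give a finite-length achievability bound with a penalty of order $n^{-1/2}$, and ask for a converse.

At finite length, the two tasks are linked. The decoder uses $f$ to identify the codeword in its bin, and uses it again to combine that codeword with the side information. We ask how much rate is lost because $f$ must be learned from the message itself.

### B. Related works

For Gaussian sources, withholding the side information from the encoder costs nothing at first order [2]. Raginsky [3] introduced learning from compressed responses, and [1] sharpened his bound for regression by using Draper's universal scheme [4]. Wyner–Ziv coding with an unknown correlation channel is studied at first order in [5].

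For a known distribution, second-order achievability bounds appear in [6]–[8]. Zhou [9] recently obtained the exact $n^{-1/2}$ term for finite alphabets, under a positivity condition. Side information at both terminals is treated in [10]. These results do not account for learning.

Without side information, minimax redundancy has been studied for lossy coding on finite alphabets [11] and for probability assignment over Gaussian ellipsoids [12]. Pinsker's constant [13] was extended to random designs in [14] and to quantized estimators in [15], where the encoder sees all the data. To our knowledge, no second-order converse was available for Wyner–Ziv coding with an unknown regression function.

### C. Contributions

For the Gaussian model with uniform design and a Sobolev class, we prove a second-order converse under expected distortion. It is tight for entropy-coded schemes at every smoothness, and for fixed-length codes when $s<d/2$. This range includes two derivatives in five or more variables. In the same range we solve the problem in which the encoder also sees $Y$, and find a rate loss that is absent at first order.

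The converse has two main ingredients. First, every nearly optimal encoder acts on the local coefficients of $f$ like a Gaussian test channel. Second, the functions that are worst for debinning differ from those that are worst for prediction, but the two families can be made indistinguishable to the encoder. The two worst-case costs therefore add.

Section II presents the source model, and Section III defines the codes. Section IV states the results and proves the converse. Section V gives numerical values. The remaining proofs are in the appendices.

## II. Regression problem

### A. Notation

Logarithms are natural. Bold letters denote vectors of samples, and $Z,\mathbf Z$ denote standard Gaussians independent of everything previously introduced. We write $\mathrm{KL}$ for relative entropy, $h$ for differential entropy, and $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The quantity $\mathrm{mmse}(\mathbf X|T)=\mathbb E\|\mathbf X-\mathbb E[\mathbf X|T]\|^2$ is not normalized by $n$. The unit ball of $\mathbb R^d$ has volume $\Omega_d$.

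### B. Source definitions

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with
$$X=f(Y)+N,$$
where $Y$ is uniform on the torus $[0,1)^d$ and $N\sim\mathcal N(0,\sigma^2)$ is independent of $Y$. Let $f_j$ be the coefficients of $f$ in the orthonormal basis $e_j(y)=\cos(2\pi j\cdot y)+\sin(2\pi j\cdot y)$, $j\in\mathbb Z^d$. For $s,Q>0$, set
$$\mathcal F=\Big\{f:\ \|f\|_\infty\le1,\quad \|f\|_s^2:=\sum_j|j|^{2s}f_j^2\le Q\Big\}.$$
The parameters $s,d,Q,\sigma$ and $D\in(0,\sigma^2)$ are fixed and known. Throughout,
$$\gamma=\frac d{2s+d},\qquad k=n^\gamma,\qquad \nu=k^{1/d},\qquad c=\frac D{\sigma^2},\qquad v=\frac{\sigma^2}{1-c}.$$
Here $k$ is the effective number of unknown coefficients, and $\nu^{2s}k=n$. The variance $v$ is the total noise after the Gaussian test channel with distortion $D$.

### C. Capacity and Pinsker constants

For a noise variance $u>0$, consider the functions
$$\psi_1(\mu)=\tfrac12\log(1+\mu/u),\qquad \psi_2(\mu)=\frac{u\mu}{u+\mu}.$$
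The water-filling and Pinsker profiles on $\mathbb R^d$ are
$$\mu^{(1)}(x)=u\big((r_1/|x|)^{2s}-1\big)_+,\qquad \mu^{(2)}(x)=u\big((r_2/|x|)^{s}-1\big)_+ .$$
The radii are fixed by $\int|x|^{2s}\mu^{(i)}(x)\,dx=Q$, that is,
$$Q=u\,\Omega_d(1-\gamma)\,r_1^{2s+d}=u\,\Omega_d\frac{\gamma s}{s+d}\,r_2^{2s+d}.\tag{1}$$
Define
$$\mathsf C(u)=\int\psi_1(\mu^{(1)})=\frac sd\,\Omega_dr_1^d,\qquad \mathsf P(u)=\int\psi_2(\mu^{(2)})=\frac{us}{s+d}\,\Omega_dr_2^d .$$
With $\kappa=(\gamma/(1+\gamma))^{1-\gamma}$, eliminating the radii gives
$$\mathsf C(u)=\frac{((1-\gamma)\Omega_d)^{1-\gamma}}{2\gamma}\Big(\frac Qu\Big)^\gamma,\qquad \mathsf P(u)=2\kappa u\,\mathsf C(u).\tag{2}$$

## III. Coding scheme for regression

**Definition 1.** An $(n,D)$ code consists of shared randomness $\omega$ independent of the data, an encoder $M=e(\mathbf X,\omega)\in\mathbb N$, and a decoder $\hat{\mathbf X}(M,\mathbf Y,\omega)$, such that
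$$\sup_{f\in\mathcal F}\mathbb E_f\|\mathbf X-\hat{\mathbf X}\|^2\le nD.$$
A learner maps $(M,\mathbf Y,\omega)$ to a function $\hat f$. Its expected generalization error is $\sigma^2+\mathbb E_f\|\hat f-f\|_2^2$.

**Definition 2.** The fixed-length rate of a code is $n^{-1}\log|e|$, where $|e|$ is the number of messages. Its entropy-coded rate, for a conditional probability mass function $q$, is
$$\frac1n\sup_{f\in\mathcal F}\mathbb E_f[-\log q(M|\mathbf Y,\omega)].$$
The infima of these rates over $(n,D)$ codes, and over $q$, are denoted $R(n,D)$ and $\bar R(n,D)$.

The second rate models a quantizer followed by an ideal variable-length Slepian–Wolf stage. Clearly $\bar R(n,D)\le R(n,D)$.

**Definition 3.** The rate $R_{X|Y}(n,D)$ is defined like $R(n,D)$, except that the encoder also sees $\mathbf Y$. The rate $R(n,D,\varepsilon)$ is defined like $R(n,D)$, except that the constraint is
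$$\sup_{f\in\mathcal F}\mathbb P_f\big[\|\mathbf X-\hat{\mathbf X}\|^2>nD\big]\le\varepsilon.$$

## IV. Finite block-length analysis

### A. Second-order rates

Set
$$\Gamma=\mathsf C(v)+\frac{D}{2\sigma^4}\,\mathsf P(v).$$

**Theorem 1 (Converse).** For every $s>0$ and $d\ge1$,
$$R(n,D)\ge\bar R(n,D)\ge R_{WZ}(D)+(\Gamma-o(1))\,n^{-\frac{2s}{2s+d}}.$$

**Theorem 2 (Achievability).** For every $s>0$ and $d\ge1$,
$$\bar R(n,D)\le R_{WZ}(D)+(\Gamma+o(1))\,n^{-\frac{2s}{2s+d}}.$$
The same bound holds for $R(n,D)$ with an additional term $O(n^{-1/2}\log n)$. In both cases, the codes admit a learner whose expected generalization error is at most $\sigma^2+(\mathsf P(v)+o(1))n^{-2s/(2s+d)}$, uniformly over $\mathcal F$.

*Proof.* See Appendix D. ∎

The two theorems determine the second-order term of $\bar R(n,D)$ for all $s$, and that of $R(n,D)$ for $s<d/2$.

The term $\mathsf C(v)$ pays for debinning without knowing $f$. The other term pays for the decoder's prediction error. An excess generalization error $\delta$ raises the distortion by $c^2\delta$, and removing this increase costs a rate of $c^2\delta/(2D)=D\delta/(2\sigma^4)$.

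### B. Rate loss

**Theorem 3.** Let $s<d/2$.

(a) When the encoder also sees $\mathbf Y$,
$$R_{X|Y}(n,D)=R_{WZ}(D)+(\mathsf C(\sigma^2)+o(1))\,n^{-\frac{2s}{2s+d}}.$$

(b) For each $\varepsilon\in(0,1)$, we have $R(n,D,\varepsilon)-R_{WZ}(D)=\Theta(n^{-2s/(2s+d)})$.

*Proof.* See Appendix E. ∎

**Corollary 1 (Second-order rate loss).** Let $s<d/2$ and $t=D/(\sigma^2-D)$. Then
$$\lim_{n\to\infty}\frac{R(n,D)-R_{WZ}(D)}{R_{X|Y}(n,D)-R_{WZ}(D)}=\frac{1+\kappa t}{(1+t)^\gamma}>1,\tag{3}$$
and this limit tends to infinity as $D\uparrow\sigma^2$.

*Proof.* The formula follows from (2), since $v=\sigma^2(1+t)$ and $D/\sigma^4=t/v$. We have $\kappa>\gamma$ because
$$-\gamma\log\gamma>\gamma(1-\gamma)>(1-\gamma)\log(1+\gamma).$$
Hence $(1+t)^\gamma\le1+\gamma t<1+\kappa t$. The last claim holds because $\gamma<1$. ∎

### C. Proof of Theorem 1

We use two lemmas, proved in Appendices B and C. The first concerns a regression with a fixed number of coefficients.

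Let $\phi_1,\dots,\phi_p\in C_c^\infty((0,1)^d)$ be orthonormal with zero mean, and let $\theta\sim\mathcal N(0,\mathrm{diag}(\mu_1,\dots,\mu_p))$ with all $\mu_j>0$. Let $m\to\infty$, take $(1+o(1))m$ independent uniform points $Y_i$, and set
$$\mathbf X=\Phi\theta+\mathbf N,\qquad \Phi_{ij}=\phi_j(Y_i)/\sqrt m .$$

**Lemma 1.** Let $T$ be generated from $\mathbf X$ by any channel, so that $(\theta,\mathbf Y)\leftrightarrow\mathbf X\leftrightarrow T$. Suppose that, for some $\hat{\mathbf X}(T,\mathbf Y)$,
$$\mathbb E\,\mathrm{KL}\big(P_{\mathbf X|T,\mathbf Y}\,\big\|\,\mathcal N(\hat{\mathbf X},DI)\big)=o(m).\tag{4}$$
Then, with $u=v$ in $\psi_1$ and $\psi_2$,
$$I(\theta;T,\mathbf Y)\ge\sum_j\psi_1(\mu_j)-o(1),\tag{5}$$
$$\mathbb E\big\|\mathbb E[\mathbf X|T,\mathbf Y,\theta]-\mathbb E[\mathbf X|T,\mathbf Y]\big\|^2\ge c^2\sum_j\psi_2(\mu_j)-o(1).\tag{6}$$

Following the localization idea of Golubev and Nussbaum [16], we place independent copies of this model in small cubes. Fix $\rho>0$, $\eta\in(0,1/2)$ and $(\phi_j,\mu_j)_{j\le p}$, all independent of $n$. Put $J=\lfloor\nu/\rho\rfloor$ and $m=n/J^d$. Among the cubes $(b+[0,1)^d)/J$, keep the $K$ that lie in $\{y_1\ge\eta\}$. A *cube prior* is the law of
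$$f=\xi+\zeta,\qquad \xi(y)=m^{-1/2}\sum_b\sum_{j\le p}\theta_{bj}\,\phi_j(Jy-b).$$
Here the $\theta_{bj}\sim\mathcal N(0,\mu_j)$ are independent. The *mask* $\zeta$ is a uniformly bounded random function, independent of $\theta$ and supported in $\{y_1<\eta\}$.

**Lemma 2.** For every $u>0$ and $\eta\in(0,1/2)$, there are cube priors $\Pi_1,\Pi_2$ with the following properties for large $n$.

1. $\Pi_i(\mathcal F)\ge1-n^{-20}$ for $i=1,2$.
2. For $\Pi_1$, $K\sum_j\psi_1(\mu_j)\ge(1-2\eta)\mathsf C(u)k$. For $\Pi_2$, $K\sum_j\psi_2(\mu_j)\ge(1-2\eta)\mathsf P(u)k$.
3. Fix $\tau>0$. One can couple $f^{(1)}\sim\Pi_1$ and $f^{(2)}\sim\Pi_2$ so that, with probability $1-o(k/n)$, the laws of $f^{(1)}(Y)+\sqrt\tau Z$ and $f^{(2)}(Y)+\sqrt\tau Z$ given the two functions differ by $O(n^{-8})$ in total variation.

Take these priors with $u=v$. It suffices to consider, along any subsequence, $(n,D)$ codes whose entropy-coded rate satisfies $R_n\le R_{WZ}(D)+O(k/n)$.

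**Step 1: Passing to the priors.** The priors put a little mass outside $\mathcal F$, so we first truncate the code. Let $\bar q(\cdot|\omega)$ be the average of $q(\cdot|\mathbf y,\omega)$ over uniform $\mathbf y$. For $f\in\mathcal F$, the Donsker–Varadhan inequality gives
$$\mathbb E_f[-\log\bar q(M|\omega)]\le nR_n+I_f(M;\mathbf Y|\omega)\le nR_n+I_f(\mathbf X;\mathbf Y)=O(n).$$
Replace $M$ by a special symbol when $-\log\bar q(M|\omega)>n^{10}$. This event has probability $O(n^{-9})$, and at most $e^{n^{10}}+1$ messages remain for each $\omega$. Clip the reconstruction as in Appendix A. Conditioning on whether $f\in\mathcal F$, we obtain under both priors
$$H(M|\mathbf Y,\omega)\le nR_n+1,\qquad \mathbb E\|\mathbf X-\hat{\mathbf X}\|^2\le nD+o(1).\tag{7}$$

**Step 2: Most cubes satisfy Lemma 1.** Work under either prior, and let $\mathcal G=(\mathbf Y,\omega,\zeta,\theta)$. By (7),
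$$\mathbb E\,\mathrm{KL}\big(P_{\mathbf X|M,\mathcal G}\big\|\mathcal N(\hat{\mathbf X},DI)\big)=I(\mathbf X;M|\mathcal G)-nR_{WZ}(D)+\frac{\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2-nD}{2D}=O(k).\tag{8}$$
Let $\mathcal H$ consist of $\omega$, $\zeta$ and the index of the cube containing each $Y_i$. Order the retained cubes. Write $(\mathbf X_b,\mathbf Y_b)$ for the samples in cube $b$, and $\mathbf Y_{-b}$ for all other covariates. Set
$$T_b=(M,\mathbf Y_{-b},\theta_{<b}).$$
Given $\mathcal H$, the samples and coefficients outside cube $b$ are independent of $(\theta_b,\mathbf X_b,\mathbf Y_b)$. Since the encoder sees only $\mathbf X$, we have $(\theta_b,\mathbf Y_b)\leftrightarrow\mathbf X_b\leftrightarrow T_b$ given $\mathcal H$.

Relative entropy is convex, and it is superadditive when the reference measure is a product. Thus (8) implies
$$\sum_b\mathbb E\,\mathrm{KL}\big(P_{\mathbf X_b|T_b,\mathbf Y_b,\mathcal H}\big\|\mathcal N(\hat{\mathbf X}_b,DI)\big)=O(k)=o(Km).$$
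By Markov's and Chebyshev's inequalities, for uniform $b$ and with probability tending to one over $(b,\mathcal H)$, condition (4) holds and the cube contains $(1+o(1))m$ samples. Lemma 1 applies to every sequence of such instances, so its conclusions hold uniformly over them. The other instances contribute nonnegative terms below.

**Step 3: The two costs of learning.** Under $\Pi_1$, the chain rule and (5) give
$$I(\theta;M|\mathbf Y,\omega,\zeta)=\sum_bI(\theta_b;T_b,\mathbf Y_b|\mathcal H)\ge(1-2\eta)\mathsf C(v)k-o(k).\tag{9}$$
Let $nD_i=\mathrm{mmse}(\mathbf X|M,\mathcal G)$ under $\Pi_i$. By (7), $D_1\le D+o(1/n)$.

Under $\Pi_2$, reveal the vectors $\theta_b$ one at a time. The increments of the conditional mean of $\mathbf X$ are orthogonal. Keeping only the coordinates of cube $b$ in the $b$-th increment and using (6), we get
$$nD_2\le nD-(1-2\eta)c^2\mathsf P(v)k+o(k).\tag{10}$$

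**Step 4: Transfer between the priors.** Fix $\lambda>0$ and introduce the additional observation $\mathbf V=\mathbf X+\sqrt\lambda\,\mathbf Z$. Let $nD_i^*=\mathrm{mmse}(\mathbf X|M,\mathcal G,\mathbf V)$ under $\Pi_i$. A linear combination of $\mathbf V$ and $\mathbb E[\mathbf X|M,\mathcal G]$ shows that
$$D_2^*\le g(D_2),\qquad g(x)=\frac{\lambda x}{\lambda+x}.\tag{11}$$
For fixed $f$, put $\mathbf W=\mathbb E_f[\mathbf X|\mathbf Y,\mathbf V]$. Its coordinates are i.i.d. copies of $f(Y)+\sqrt\tau Z$, with $\tau=\sigma^4/(\sigma^2+\lambda)$. The residual $\mathbf X-\mathbf W$ is Gaussian and independent of $(\mathbf W,\mathbf Y)$, and its law does not depend on $f$. Therefore
$$\mathrm{mmse}_f(\mathbf X|M,\omega,\mathbf Y,\mathbf V)=\mathrm{mmse}_f(\mathbf X|M,\omega,\mathbf W).$$
This quantity is at most $n\sigma^2$, and it depends on $f$ only through the law of $\mathbf W$.

On the coupling event of Lemma 2, the two laws of $(\mathbf W,\mathbf X,M,\omega)$ differ by $O(n^{-7})$ in total variation. Clipping the estimators of $\mathbf X-\mathbf W$ shows that the two errors differ by $o(1)$. The complementary event contributes $o(k)$. Hence
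$$D_1^*\le D_2^*+o(k/n).\tag{12}$$

**Step 5: Adding the costs.** We use the entropy bound from the Gaussian Heegard–Berger converse [17]. Under $\Pi_1$,
$$h(\mathbf X|M,\mathcal G)=I(\mathbf X;\mathbf V|M,\mathcal G)+h(\mathbf X|M,\mathcal G,\mathbf V)\le\frac n2\log\Big(1+\frac{D_1}\lambda\Big)+\frac n2\log(2\pi eD_1^*).$$
Since $g'(D)/g(D)=\lambda/(D(\lambda+D))$, inequalities (10)–(12) yield
$$
\begin{aligned}
I(\mathbf X;M|\mathcal G)&\ge nR_{WZ}(D)+\frac n2\log\frac{g(D)}{D_1^*}-o(1)\\
&\ge nR_{WZ}(D)+(1-2\eta)\frac{\lambda}{\lambda+D}\,\frac{D}{2\sigma^4}\,\mathsf P(v)k-o(k).
\end{aligned}\tag{13}
$$
Finally, (7) gives
$$nR_n+1\ge H(M|\mathbf Y,\omega,\zeta)=I(\theta;M|\mathbf Y,\omega,\zeta)+I(\mathbf X;M|\mathcal G).$$
Insert (9) and (13). Letting $n\to\infty$, and then $\lambda\to\infty$ and $\eta\to0$, proves the theorem. ∎

### D. Comparison with existing works

The finite-length decoder of [1] thresholds an information density that depends on $f$, so its $n^{-1/2}$ term does not include the cost of finding $f$. Theorems 1 and 3(b) show that no $O(n^{-1/2})$ penalty can hold uniformly over $\mathcal F$ when $s<d/2$, under either distortion criterion. For $d=1$ and $s=2$, the smoothness considered in [1], the cost is $(\Gamma+o(1))n^{-4/5}$. It is then the second-order term of $\bar R(n,D)$, but it is smaller than $n^{-1/2}$.

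Our results also explain the absence of a trade-off reported in [1]. Theorem 1 imposes no constraint on the generalization error, yet the codes that attain it provide a predictor. Learning has a cost, and the reconstruction constraint already forces the code to pay it.

## V. Numerical results

Take $s=2$ and $d=6$, so that $\gamma=3/5$ and $\kappa\approx0.675$. The rate penalty decays as $n^{-2/5}$. The table evaluates the limit (3), which does not depend on $Q$.

| $R_{WZ}(D)$ in bits per sample | 1 | 0.3 | 0.1 | 0.01 |
|---|---|---|---|---|
| Ratio of penalties | 1.03 | 1.21 | 1.63 | 3.78 |

At low rates the reconstruction relies mostly on the learned predictor, and withholding the covariates from the encoder becomes expensive.

## VI. Conclusion

For Gaussian regression over a Sobolev ball with uniform design, we determined the second-order Wyner–Ziv rate under expected distortion. The result holds for entropy-coded schemes at every smoothness, and for fixed-length codes when $s<d/2$. Two questions are not settled here: the fixed-length second-order term for $s\ge d/2$, and the constant under the excess-distortion criterion, for which we obtained only the order when $s<d/2$.

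## Appendix A. Preliminary theorems

**Transportation inequality [18].** For every distribution $P$ and every center $x$, the quadratic Wasserstein distance satisfies
$$W_2^2(P,\mathcal N(x,DI))\le2D\,\mathrm{KL}(P\|\mathcal N(x,DI)).$$

**Poisson matching [7, Lemma 3].** Let $(\bar U_i,t_i)$ be a Poisson process whose intensity is a reference measure times Lebesgue measure on $\mathbb R_+$. A positive probability density $p$ orders the points by increasing $t_i/p(\bar U_i)$. The first point $U$ has density $p$. Its rank $\Upsilon$ in the order defined by another positive density $p'$ satisfies
$$\mathbb E[\Upsilon|U]\le1+p(U)/p'(U).$$

**Gaussian polynomials.** By hypercontractivity, a polynomial of degree two in Gaussian variables with variance $O(n)$ is within $O(\sqrt n\log n)$ of its mean with probability $1-O(n^{-20})$.

**Clipping.** Suppose that a vector of length $n$ has uniformly sub-Gaussian coordinates. Projecting each coordinate of an estimate onto $[-n,n]$ increases the expected total squared error by at most $o(1)$. The total squared error then has second moment $O(n^6)$. By Cauchy–Schwarz, an event of probability $O(n^{-7})$ contributes $o(1)$ to its expectation. The same holds for a change of $O(n^{-7})$ in total variation between two such laws.

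## Appendix B. Proof of Lemma 1

Let $P$ be the true law. Let $P_0$ be the law under which $\mathbf X=\mathbf N$, with the same prior and the same channel to $T$. Under $P_0$, the variables $\theta$, $\mathbf Y$ and $(\mathbf X,T)$ are independent. With $S=\Phi^T\mathbf X$,
$$\Lambda:=\frac{dP}{dP_0}=\exp\Big(\frac{\theta^TS}{\sigma^2}-\frac{\|\Phi\theta\|^2}{2\sigma^2}\Big).$$
The operator norm of $\Phi$ is bounded, $\Phi^T\Phi\to I$ in probability, and $\log\Lambda$ is tight under $P_0$.

### A. Two posterior samples

Under either law, draw $(\theta,\mathbf X)$ and $(\theta',\mathbf X')$ independently from the posterior given $(T,\mathbf Y)$. Under $P$, condition (4) and the transportation inequality couple $\mathbf X-\mathbf X'$ with a $\mathcal N(0,2DI)$ vector at mean squared distance $o(m)$. Hence
$$\|\mathbf X-\mathbf X'\|^2/m\to2D\quad\text{in probability}.\tag{14}$$
The density of the extended law $P$ with respect to the extended law $P_0$ is $\Lambda\Lambda'/\mathbb E_0[\Lambda|T,\mathbf Y]$. Its reciprocal is tight under $P_0$, because $\log\Lambda$ and $\log\Lambda'$ are tight and $\mathbb E_0\Lambda=1$. Thus (14) also holds under $P_0$.

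We now work under $P_0$. Since $\|\mathbf X\|^2/m\to\sigma^2$, we obtain $\langle\mathbf X,\mathbf X'\rangle/m\to\sigma^2-D$. Second moments are bounded, so the convergence holds in $L^1$.

Let $\bar{\mathbf X}=\mathbb E_0[\mathbf X|T]$. Conditioning on $(\mathbf X,T)$, and then on $T$, shows that $\langle\mathbf X,\bar{\mathbf X}\rangle/m$ and $\|\bar{\mathbf X}\|^2/m$ have the same limit. The Gram matrix of
$$m^{-1/2}\big(\bar{\mathbf X},\ \mathbf X-\bar{\mathbf X},\ \mathbf X'-\bar{\mathbf X}\big)$$
therefore tends to $\mathrm{diag}(\sigma^2-D,D,D)$.

### B. A conditional central limit theorem

Set $A=\Phi^T\bar{\mathbf X}$, $B=\Phi^T(\mathbf X-\bar{\mathbf X})$ and $B'=\Phi^T(\mathbf X'-\bar{\mathbf X})$. Given $(T,\mathbf X,\mathbf X')$, the vector $(A,B,B')$ is a sum of independent centered terms. The sum of their third absolute moments has expectation $O(m^{-1/2})$. By Lyapunov's theorem, $(\theta,\theta',A,B,B')$ converges in law to independent Gaussian vectors. The last three have covariances $(\sigma^2-D)I$, $DI$ and $DI$.

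We next use the two-copy argument for random projections [19]. For bounded continuous $F$, let $\bar F(a)=\mathbb EF(\theta,a,\sqrt DZ)$. Since $A$ is a function of $(T,\mathbf Y)$,
$$
\begin{aligned}
&\mathbb E_0\big(\mathbb E_0[F(\theta,A,B)|T,\mathbf Y]-\bar F(A)\big)^2\\
&\qquad=\mathbb E_0\big[(F(\theta,A,B)-\bar F(A))(F(\theta',A,B')-\bar F(A))\big]\to0.
\end{aligned}\tag{15}
$$

### C. Return to the true law

We have $\Lambda=F_0(\theta,A,B)+o_{P_0}(1)$, where
$$F_0(\theta,a,b)=\exp\Big(\frac{\theta^T(a+b)}{\sigma^2}-\frac{|\theta|^2}{2\sigma^2}\Big).$$
The nonnegative variables $(1+|\theta|)\Lambda$ converge in law. Their mean $1+\mathbb E|\theta|$ equals the mean of the limit, so they are uniformly integrable.

As in Le Cam's third lemma, $(\theta,A,B)$ therefore converges under $P$ to the Gaussian limit above, tilted by $F_0$. In this tilted law, $\theta$ has its prior distribution. Given $\theta$, the other two vectors are independent, with
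$$A\sim\mathcal N\big((1-c)\theta,(\sigma^2-D)I\big),\qquad B\sim\mathcal N(c\theta,DI).\tag{16}$$
In particular, $A/(1-c)$ is $\theta$ plus noise of variance $v$. Since $I(\theta;T,\mathbf Y)\ge I(\theta;A)$, lower semicontinuity of mutual information proves (5).

By truncation, uniform integrability and tightness of $A$, (15) also gives
$$\mathbb E_0[\Lambda|T,\mathbf Y]=\bar F_0(A)+o_{P_0}(1),\qquad \mathbb E_0[\theta\Lambda|T,\mathbf Y]=\overline{\theta F_0}(A)+o_{P_0}(1).$$
The function $\bar F_0$ is positive and continuous. Taking the ratio yields
$$\mathbb E[\theta|T,\mathbf Y]=\theta^*(A)+o_{P_0}(1),$$
where $\theta^*(A)$ is the posterior mean of $\theta$ given $A$ in (16). Uniform integrability of $\Lambda$ makes the remainder $o_P(1)$ as well.

Let $\Delta=\theta-\mathbb E[\theta|T,\mathbf Y]$, and let $\Xi$ be the difference of conditional means in (6). Then
$$\mathbb E\|\Xi\|^2\ge2c\,\mathbb E\langle\Xi,\Phi\Delta\rangle-c^2\mathbb E\|\Phi\Delta\|^2=2c\,\mathbb E[S^T\Delta]-c^2\mathbb E\|\Phi\Delta\|^2.$$
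Both $S=A+B$ and $\Delta$ have bounded fourth moments under $P$, so we may pass to the limit (16). There,
$$\mathbb E[A^T\Delta]=0,\qquad \mathbb E[B^T\Delta]=c\,\mathbb E|\Delta|^2,\qquad \mathbb E|\Delta|^2=\sum_j\frac{v\mu_j}{v+\mu_j}.$$
This proves (6). ∎

## Appendix C. Proof of Lemma 2

### A. The functions in one cube

Fix $i\in\{1,2\}$ and write $\psi=\psi_i$. This function is increasing and Lipschitz, and $\psi(0)=0$. For small $\eta'>0$, let
$$\mu=\min\{(1-\eta')\mu^{(i)},1/\eta'\}.$$
The profile $\mu$ is even, continuous and compactly supported, with $\int|x|^{2s}\mu<Q$. As $\eta'\to0$, $\int\psi(\mu)$ tends to $\int\psi(\mu^{(i)})$.

Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int(1-\chi^2)\le\eta''$. Put $\alpha_j=\mu(j/\rho)$ for $j\in\mathbb Z^d$, and define the finite-rank operator
$$\mathcal Az=\chi\sum_j\sqrt{\alpha_j}\,z_je_j .$$
Let $\mathcal P$ be the orthogonal projection onto $\{z:\int\mathcal Az=0\}$. Take for $(\mu_j,\phi_j)$ the nonzero eigenvalues and the orthonormal eigenfunctions of $\mathcal A\mathcal P\mathcal A^*$. These functions are smooth, compactly supported and of zero mean.

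Since $\mathcal A^*\mathcal A\le\mathrm{diag}(\alpha)$, the ordered $\mu_j$ are bounded by the ordered $\alpha_j$. Since $e_j^2\le2$ and $\mathcal P$ has corank at most one,
$$\sum\mu_j\ge(1-2\eta'')\sum\alpha_j-\max\alpha_j.$$
Consequently,
$$\liminf_{\rho\to\infty}\rho^{-d}\sum_j\psi(\mu_j)\ge\int\psi(\mu)-2\eta''\,\mathrm{Lip}(\psi)\int\mu.\tag{17}$$

For a function on $\mathbb R^d$, write $\mathcal E(\phi)=\int|x|^{2s}|\hat\phi(x)|^2dx$, where $\hat\phi$ is its Fourier transform. A projection can only reduce the trace of a nonnegative form. Pairing $j$ with $-j$ therefore gives
$$\sum_j\mu_j\mathcal E(\phi_j)\le\sum_j\alpha_j\mathcal E(\chi e_j)=\sum_j\alpha_j\int|x+j|^{2s}|\hat\chi(x)|^2dx\le\rho^{2s+d}\Big(\int|x|^{2s}\mu+o(1)\Big)$$
as $\rho\to\infty$. Choose $\eta'$ small, then $\eta''$ small, then $\rho$ large. Since $K=(1-\eta+o(1))k\rho^{-d}$, (17) gives property 2. We also have
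$$Q':=\rho^{-2s-d}\sum_j\mu_j\mathcal E(\phi_j)<Q.$$

### B. The mask

The following choices are common to both priors. Let $\ell=n^{-\delta}$, where $0<\delta<\min\{\gamma/4,(1-\gamma)/2\}$. Then $m\ell^2$ grows as a power of $n$. Fix an integer $L$ with $\delta(L+1)\ge8$, and define the moment vector $\Psi(g)=(\int g^r)_{r=1}^L$.

Take a nonzero smooth function $\beta\ge0$, compactly supported in $(0,\eta)\times(0,1)^{d-1}$, and set
$$\beta_a=\beta+\sum_{r=1}^La_r\beta^r,\qquad a\in\mathbb R^L.$$
The Jacobian of $a\mapsto\Psi(\beta_a)$ at $0$ has entries $r\int\beta^{r+r'-1}$. Up to row scaling, this is the Gram matrix of the linearly independent functions $\beta^{r-1/2}$, so it is invertible. The map thus has a bounded inverse on a neighborhood of some closed cube $\mathcal C$ centered at $\Psi(\beta)$.

Draw $z$ uniformly from $\mathcal C$, independently of $\theta$. Since $\mathbb E\Psi(\xi/\ell)\to0$, we can define $a$ by
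$$\Psi(\beta_a)=z-\mathbb E\Psi(\xi/\ell).$$
Set $\zeta=\ell\beta_a$. The supports of $\xi$ and $\zeta$ are disjoint, so
$$\Psi(f/\ell)=z+\big(\Psi(\xi/\ell)-\mathbb E\Psi(\xi/\ell)\big).$$
The first coordinate of the term in parentheses is zero. For $r\ge2$, its $r$-th coordinate is a sum of $K$ independent centered variables, each with standard deviation $O(k^{-1}(m\ell^2)^{-r/2})$. The expected norm of this term is therefore
$$O\big(k^{-1/2}(m\ell^2)^{-1}\big)=o(k/n).$$
Shifting $z$ by a vector $x$ changes its law by $O(|x|)$ in total variation. Under either prior, the law of $\Psi(f/\ell)$ is thus within $o(k/n)$ of the uniform law on $\mathcal C$.

Gaussian tails give $\|f\|_\infty=O(\ell)$, except with probability smaller than any power of $1/n$. We can therefore couple the priors so that, with probability $1-o(k/n)$, both functions are $O(\ell)$ and their first $L$ moments agree. On this event, expand $x\mapsto\varphi_\tau(x-f(Y))$ to order $L$ in $L^1(dx)$. The polynomial terms have equal expectations, and the remainders are $O(\ell^{L+1})=O(n^{-8})$. This proves property 3.

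### C. Membership in the class

By Riemann sums, $\|\phi_j(J\cdot-b)\|_s^2=J^{2s-d}(\mathcal E(\phi_j)+o(1))$. Hence $\mathbb E\|\xi\|_s^2\le Q'+o(1)$.

We have $\|\xi\|_2=|\theta|/\sqrt n$. For an integer $r\ge s$, the disjoint supports give $\|\xi\|_r=O(J^r|\theta|/\sqrt n)$. By Hölder's inequality, the map $\theta\mapsto\|\xi\|_s$ is Lipschitz with constant $O(J^s/\sqrt n)=O(k^{-1/2})$.

Since $\|\zeta\|_s=O(\ell)$, Gaussian concentration gives $\|f\|_s^2\le Q$ with probability $1-e^{-\Omega(k)}$. Together with the bound on $\|f\|_\infty$, this proves property 1. ∎

## Appendix D. Proof of Theorem 2

All estimates in this appendix are uniform over $\mathcal F$. We write $\mathbf f=(f(Y_i))_{i\le n}$ and $\mathbf e_j=(e_j(Y_i))_{i\le n}$. The next two lemmas adapt standard constructions [12]–[14] to our class.

**Lemma 3.** Let $u_n\to u>0$. There is a matrix $\Sigma=\Sigma(\mathbf Y)$, with $\Sigma-u_nI$ nonnegative and of rank $O(k)$, such that with probability $1-O(n^{-20})$,
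$$\mathrm{KL}\big(\mathcal N(\mathbf f,u_nI)\|\mathcal N(0,\Sigma)\big)\le(\mathsf C(u)+o(1))k,\qquad \mathbf f^T\Sigma^{-1}\mathbf f=O(k).$$
The divergence is $O(n)$ for every $\mathbf Y$.

*Proof.* Set $w_0=1-1/n$ and $w_j=(1-(|j|/(r_1\nu))^{2s})_+$ for $j\ne0$. Define
$$\Sigma=u_n\Big(I+\frac1n\sum_j\frac{w_j}{1-w_j}\mathbf e_j\mathbf e_j^T\Big).$$
If $x_j$ are the eigenvalues of $\Sigma/u_n-I$, twice the divergence equals
$$\sum_j\Big(\log(1+x_j)-\frac{x_j}{1+x_j}\Big)+\mathbf f^T\Sigma^{-1}\mathbf f.\tag{18}$$
This is always $O(k\log n+n)=O(n)$.

By the matrix Chernoff bound [20], the empirical Gram matrix of the $O(k)$ active basis functions is $I+O(\sqrt{k\log n/n})$ in operator norm, with the required probability. The nonzero $x_j$ are then $(1+o(1))w_j/(1-w_j)$. The sum in (18) becomes
$$\sum_j\big(-\log(1-w_j)-w_j\big)+o(k)=\big(2\mathsf C(u)-(1-\gamma)\Omega_dr_1^d+o(1)\big)k.$$

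For $g=\sum_jw_jf_je_j$, the variational formula for ridge regression gives
$$u_n\,\mathbf f^T\Sigma^{-1}\mathbf f\le\sum_i(f-g)^2(Y_i)+n\sum_jw_j(1-w_j)f_j^2 .$$
The right side has mean $n\sum_j(1-w_j)f_j^2\le1+Qr_1^{-2s}k$. By Cauchy–Schwarz,
$$\|f-g\|_\infty^2=O\Big(1+\sum_{0<|j|<r_1\nu}|j|^{-2s}\Big)=o(k/\log n).$$
Bernstein's inequality therefore bounds the deviation from the mean by $o(k)$, with the required probability. By (1), $Qr_1^{-2s}/u=(1-\gamma)\Omega_dr_1^d$. Substitution in (18) completes the proof. ∎

**Lemma 4.** Let $u_n\to u>0$. From $n$ samples $(U_i,Y_i)$ with $U_i=f(Y_i)+\sqrt{u_n}Z_i$, one can construct $\hat f$ with $|\hat f|\le1$ and
$$\mathbb E\|\hat f-f\|_2^2\le(\mathsf P(u)+o(1))k/n.$$

*Proof.* Use $n_0=\lceil\sqrt n\rceil$ samples to form the projection estimator $\tilde f$ on the frequencies $|j|\le\log n$. Its risk tends to zero. Set
$$\hat f_j=\tilde f_j+\frac1{n-n_0}\sum_{i>n_0}(U_i-\tilde f(Y_i))e_j(Y_i).$$
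Given $\tilde f$, this estimate is unbiased, with variance at most $(u_n+2\|f-\tilde f\|_2^2)/(n-n_0)$.

With Pinsker's weights $w_j=(1-(|j|/(r_2\nu))^s)_+$, the risk of $\sum_jw_j\hat f_je_j$ is at most
$$Q(r_2\nu)^{-2s}+\frac{u+o(1)}n\sum_jw_j^2.$$
Here $\sum_jw_j^2=(1-\frac{2d}{s+d}+\gamma+o(1))\Omega_dr_2^dk$. By (1), the bound equals $(\mathsf P(u)+o(1))k/n$. Clipping to $[-1,1]$ can only reduce the risk. ∎

**Test channel and distortion.** Fix $\eta>0$ and set
$$D_n=D-(c^2\mathsf P(v)+\eta)\frac kn,\qquad c_n=\frac{D_n}{\sigma^2},\qquad v_n=\frac{\sigma^2}{1-c_n},\qquad \mathbf U=\mathbf X+\sqrt{c_nv_n}\,\mathbf Z.$$
Given $\mathbf Y$, we have $\mathbf U\sim\mathcal N(\mathbf f,v_nI)$. A decoder that recovers $\mathbf U$ obtains the claimed generalization error from Lemma 4. For reconstruction, it uses
$$\hat X_i=(1-c_n)U_i+c_n\hat f_{-i}(Y_i),$$
where $\hat f_{-i}$ is trained without sample $i$. Then
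$$X_i-\hat X_i=E_i+c_n(f-\hat f_{-i})(Y_i),\tag{19}$$
where $\mathbf E\sim\mathcal N(0,D_nI)$ is independent of $(\mathbf U,\mathbf Y)$. The expected total distortion is at most $nD-\eta k+o(k)$.

**Entropy-coded rate.** Let $\omega$ contain a Poisson process with the standard Gaussian reference measure on $\mathbb R^n$. The encoder selects the first point for the law $\mathcal N(\mathbf X,c_nv_nI)$. This point has the conditional law of $\mathbf U$, and its index is the message.

The decoder ranks the points according to $\mathcal N(0,\Sigma)$, with $\Sigma$ from Lemma 3 for $u_n=v_n$. Put
$$\iota=\log\frac{\varphi_{c_nv_nI}(\mathbf U-\mathbf X)}{\varphi_\Sigma(\mathbf U)}.$$
Then
$$\mathbb E[\iota|\mathbf Y]=nR_{WZ}(D_n)+\mathrm{KL}\big(\mathcal N(\mathbf f,v_nI)\|\mathcal N(0,\Sigma)\big).$$
Since $\sum_{r\ge1}r^{-1-1/n}\le n+1$, we can assign probability at least $r^{-1-1/n}/(n+1)$ to the point of rank $r$. Poisson matching and $\mathbb Ee^{-\iota}=1$ give
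$$\mathbb E\log\Upsilon\le\mathbb E\log(1+e^\iota)\le\mathbb E\iota+1.$$
The expected length is therefore at most
$$nR_{WZ}(D_n)+(\mathsf C(v)+o(1))k=nR_{WZ}(D)+\Big(\Gamma+\frac\eta{2D}+o(1)\Big)k.\tag{20}$$

**Fixed-length rate.** Give the points independent uniform labels in $\{1,\dots,M_n\}$. The encoder sends the label of its point, and the decoder takes the first point in its own order with that label. The error probability is at most $\mathbb E\min\{1,e^\iota/M_n\}$.

Given $\mathbf Y$, the variable $\iota$ is a Gaussian polynomial of degree two with variance $O(n)$. Choosing $\log M_n$ to exceed (20) by a large multiple of $\sqrt n\log n$ makes the error probability $O(n^{-20})$. After clipping, decoding errors have a negligible effect on both criteria. Letting $\eta\to0$ slowly completes the proof. ∎

## Appendix E. Proof of Theorem 3

Here $s<d/2$, so $\sqrt n\log n=o(k)$.

### A. Lower bounds

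Use $\Pi_1$ from Lemma 2 with $u=\sigma^2$, and allow the encoder to see $\mathbf Y$. Given $(\mathbf Y,\zeta)$, the vector $\mathbf X$ is Gaussian with entropy $\frac n2\log(2\pi e\sigma^2)+\mathcal I$, where
$$\mathcal I=\frac12\sum_b\log\det\big(I+\sigma^{-2}\mathrm{diag}(\mu)\,\Phi_b^T\Phi_b\big)$$
and $\Phi_b$ is the design matrix of cube $b$. Each $\Phi_b^T\Phi_b$ tends to $I$ in $L^1$. Hence $\mathcal I=K\sum_j\psi_1(\mu_j)+o(k)$ in $L^1$.

Under expected distortion, clipping and the Gaussian maximum entropy bound give
$$\log|e|\ge I(\mathbf X;M|\mathbf Y,\zeta,\omega)\ge nR_{WZ}(D)+(1-2\eta)\mathsf C(\sigma^2)k-o(k).$$

Under excess distortion, fix $(\mathbf Y,\zeta,\omega)$. The successfully reconstructed vectors lie in $|e|$ balls, each of volume at most $(2\pi eD)^{n/2}$. Moreover,
$$-\log p(\mathbf X|\mathbf Y,\zeta)=\tfrac n2\log(2\pi e\sigma^2)+\mathcal I+O_P(\sqrt n).$$
The success probability is therefore at most
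$$o(1)+|e|\exp\big(-nR_{WZ}(D)-(1-2\eta)\mathsf C(\sigma^2)k+o(k)\big).$$
This gives the same bound on $\log|e|$ for each $\varepsilon<1$. Letting $\eta\to0$ proves both lower bounds.

### B. Upper bound in (a)

Take $\Sigma$ from Lemma 3 with $u_n=\sigma^2$. For $D'\in(0,\sigma^2)$, use Poisson matching with decoder law $\mathcal N(0,\Sigma-D'I)$ and encoder law
$$\hat{\mathbf X}\,|\,\mathbf X,\mathbf Y\ \sim\ \mathcal N\big(\mathbf X-D'\Sigma^{-1}\mathbf X,\ D'(I-D'\Sigma^{-1})\big).$$
By Bayes' rule, the logarithm of the ratio of the encoder density to the decoder density is
$$\iota=\log\varphi_{D'I}(\mathbf X-\hat{\mathbf X})-\log\varphi_\Sigma(\mathbf X).$$
The conditional expected distortion is $n(D'+\varrho D'^2)$, where $n\varrho=\|\Sigma^{-1}\mathbf X\|^2-\mathrm{Tr}\,\Sigma^{-1}$. Lemma 3 and concentration give $\varrho=o(1)$ with probability $1-O(n^{-20})$.

On this event, the encoder chooses a multiple $D'=D+o(1)$ of $1/n$ such that
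$$nD-3\le n(D'+\varrho D'^2)\le nD-1,$$
and describes it with $O(\log n)$ nats. Otherwise it sends an arbitrary message.

Apply concentration to $\|\mathbf X-\hat{\mathbf X}\|^2$ and to $\log\varphi_\Sigma(\mathbf X)$, and use $\log D'+D/D'\ge\log D+1$. With probability $1-O(n^{-20})$,
$$\iota\le nR_{WZ}(D)+(\mathsf C(\sigma^2)+o(1))k.$$
Random labels and clipping, as in Appendix D, finish the proof.

### C. Upper bound in (b)

Use the fixed-length code of Appendix D with $D_n=D-Ck/n$. By (19), Markov's inequality and Chebyshev's inequality, its total distortion is at most $nD_n+C_\varepsilon k$ with probability at least $1-\varepsilon$ for large $n$. The constant $C_\varepsilon$ does not depend on $f$ or on $C$. Taking $C=C_\varepsilon$ gives the rate $R_{WZ}(D)+O(k/n)$. ∎

## References

[1] J. Wei, E. Dupraz and P. Mary, "Distributed source coding for parametric and non-parametric regression," arXiv:2404.18688, 2024.

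[2] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Inform. Control*, 1978.

[3] M. Raginsky, "Learning from compressed observations," arXiv:0704.0671, 2007.

[4] S. C. Draper, "Universal incremental Slepian–Wolf coding," *Proc. Allerton Conf.*, 2004.

[5] S. Watanabe and S. Kuzuoka, "Universal Wyner–Ziv coding for distortion constrained general side-information," arXiv:1302.0050, 2013.

[6] S. Watanabe, S. Kuzuoka and V. Y. F. Tan, "Non-asymptotic and second-order achievability bounds for coding with side-information," *IEEE Trans. Inf. Theory*, 2015.

[7] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[8] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

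[9] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[10] S.-Q. Le, V. Y. F. Tan and M. Motani, "Second-order coding rates for conditional rate-distortion," arXiv:1410.2687, 2014.

[11] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481, 2022.

[12] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[13] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, 1980.

[14] S. Efromovich, "On nonparametric regression for IID observations in a general setting," *Ann. Statist.*, 1996.

[15] Y. Zhu and J. Lafferty, "Quantized nonparametric estimation over Sobolev ellipsoids," arXiv:1503.07368, 2015.

[16] G. K. Golubev and M. Nussbaum, "A risk bound in Sobolev class regression," *Ann. Statist.*, 1990.

[17] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, 1985.

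[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[19] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
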